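\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Rd}{Round}
\DeclareMathOperator{\KL}{KL}
\newcommand{\av}[1]{\langle #1\rangle}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ind{\mathbb{I}}
\def\O{\mathcal{O}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\s{\mathbf{s}}
\def\g{\mathbf{g}}
\def\r{\mathbf{r}}
\def\bL{\mathbf{L}}
\def\bsigma{\bm{\sigma}}

\title{Sign-Based Momentum with $\log\log T$ Bits:\\ Optimal Rates for Every Memory Budget}
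\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang et al.\ (2025) proved that signSGD with momentum converges at the rate $\O(T^{-1/4})$ with batch size one, assuming only separable smoothness and bounded variance. That method stores a real number per coordinate, and finite-precision analyses of momentum methods use order $\log T$ bits to keep the rate. We obtain the same guarantee, under the same assumptions and with a constant step size, from a buffer of $\log_2\log T+\O(1)$ bits per coordinate. Among coordinate-wise methods this number is optimal up to the additive constant. More generally, we show that the best worst-case rate of a sign method with $b$ bits per coordinate is
$\Theta\big((1+2^{-b}\log T)^{1/4}\,T^{-1/4}\big)$ for every $b\ge0$. In particular, removing the momentum altogether costs a factor of exactly $\Theta((\log T)^{1/4})$. Under $l_2$-smoothness, $\O(\log\log(dT))$ bits give a dimension-free $\O(T^{-1/4})$ rate in the $l_2$-norm, which implies the earlier $\O(d^{1/2}T^{-1/4})$ rate in the $l_1$-norm.
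\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}
\min_{\x\in\R^d}f(\x),
\end{align}
where $f$ is smooth, possibly non-convex, and accessible through unbiased stochastic gradients $\nabla f(\x;\xi)$. With $T$ samples, SGD finds a point whose expected gradient norm is $\O(T^{-1/4})$ \citep{ghadimi}, and no method has a better worst-case exponent \citep{arjevani}.

Sign-based methods move every coordinate by the same amount:
\begin{align}\label{eq:sign}
\x_{t+1}=\x_t-\eta_t\s_t,\qquad \s_t\in\{-1,1\}^d .
\end{align}
The choice $\s_t=\sign(\nabla f(\x_t;\xi_t))$ is biased, so its guarantees need large batches or symmetric noise \citep{bernstein18,bernstein19}. The Signum method instead takes the sign of
\begin{align}\label{eq:ema}
\v_t=(1-\beta)\v_{t-1}+\beta\nabla f(\x_t;\xi_t).
\end{align}
\citet{jiang} showed that Signum needs neither condition. With $\beta\approx T^{-1/2}$, its expected $l_1$ gradient norm is $\O(T^{-1/4})$ under separable smoothness and $\O(d^{1/2}T^{-1/4})$ under $l_2$-smoothness. A matching lower bound for Signum has since been given by \citet{tao26b}.

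These guarantees have a cost in memory. Signum emits one bit per coordinate, but it stores an average of about $\sqrt T$ samples. The finite-precision guarantees that we know for such averages require the word length to grow like $\log T$ \citep{tang}. It is therefore natural to ask how much of this memory the theorem really needs.

In this paper we show that an exponentially shorter buffer is enough, and we find the best rate for every buffer length. Our contributions are as follows.
\begin{itemize}
\item Under separable smoothness, a momentum rule with $\log_2\log T+\O(1)$ bits per coordinate, batch size one and a constant step size attains the bound of optimally tuned Signum up to a universal constant (Theorem~\ref{thm:sep}). The same holds under $l_2$-smoothness once $T\gtrsim d^2$ (Theorem~\ref{thm:l2}).
\item Every coordinate-wise sign method with $b$ bits has worst-case error $\Omega\big((1+2^{-b}\log T)^{1/4}T^{-1/4}\big)$ (Theorem~\ref{thm:lower}). Hence $\log_2\log T-\O(1)$ bits are necessary for the rate $\O(T^{-1/4})$.
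\item With a step-size schedule, this lower bound is attained for every $b\ge0$ in the separable setting (Theorem~\ref{thm:trade}). Under $l_2$-smoothness, the same scheme gives a dimension-free $\O(T^{-1/4})$ rate in the $l_2$-norm with $\O(\log\log(dT))$ bits (Theorem~\ref{thm:free}). Both results use only the upper half of the smoothness inequality.
\end{itemize}

\section{Related Work}
We first discuss guarantees for sign-based methods, and then work on limited precision, from which we borrow several tools.

\subsection{SignSGD and Momentum}
SignSGD and Signum were analyzed by \citet{bernstein18,bernstein19}. \citet{sun} used momentum to remove the large batches, and \citet{jiang} sharpened their analysis. Later work covers heavy-tailed noise \citep{kornilov,yu} and gives lower bounds for signSGD and Signum \citep{tao26a,tao26b}. Error feedback \citep{karimireddy} is another remedy for the bias. Its leading term is dimension-free in the $l_2$-norm, but it uses a real-valued buffer, a data-dependent step size and a bound on the second moment of the gradients. Randomized signs \citep{jin,safaryan} are unbiased up to scale, provided that the input is bounded or is divided by its norm. None of these results gives the rate $\O(T^{-1/4})$ with a short buffer under bounded variance alone.

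\subsection{Low-Precision States and Information Constraints}
Optimizers with 8-bit and 4-bit states work well in practice \citep{dettmers,li4bit}. \citet{tang} prove that Adam and Muon keep their rates when the mantissa length is logarithmic in $T$. Our buffer stores only a sign and an exponent. It combines unbiased rounding to powers of two \citep{horvath} with probabilistic counting in the style of \citet{morris}. Holding a $\pm1$ velocity for a random time also recalls the zig-zag sampler \citep{bierkens}. The analysis uses a virtual iterate, as do \citet{karimireddy} and \citet{jiang}.

For scalar mean estimation from one bit per sample, \citet{lau25,lau26} split the line into geometric regions, and show that a logarithmic loss occurs under finite variance. Our layer decomposition and our multi-scale noise distribution rest on the same phenomenon. Information bounds for quantized samples go back at least to \citet{barnes}, and \citet{acharya} study convex optimization under such constraints. Our hard function hides a sequence of directions, following the idea of \citet{carmon} and \citet{arjevani}. We need a different construction from theirs, because our noise is independent across coordinates.

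\section{SignSGD with Few-Bit Momentum Updates}
This section states the assumptions, presents the method with its guarantees, and then shows that its memory cannot be reduced. Throughout, $c$ and $C$ denote positive universal constants.

\subsection{Assumptions}
The samples $\xi_t$ are independent and $\E[\nabla f(\x;\xi)]=\nabla f(\x)$. We use the assumptions of \citet{jiang}.
\begin{ass}\label{a:gap} $f(\x_1)-\inf f\le\Delta_f$.\end{ass}
\begin{ass}[Separable smoothness]\label{a:sep} For all $\x,\y$,
\[\big|f(\y)-f(\x)-\nabla f(\x)^\top(\y-\x)\big|\le\frac12\sum_{i=1}^dL_i(y_i-x_i)^2.\]\end{ass}
\begin{ass}[Separable noise]\label{a:sepn} $\E\big[([\nabla f(\x;\xi)]_i-[\nabla f(\x)]_i)^2\big]\le\sigma_i^2$ for all $\x$ and $i$.\end{ass}
\begin{ass}[$l_2$-smoothness]\label{a:l2} $\|\nabla f(\x)-\nabla f(\y)\|_2\le L\|\x-\y\|_2$ for all $\x,\y$.\end{ass}
\begin{ass}[$l_2$ noise]\label{a:l2n} $\E\|\nabla f(\x;\xi)-\nabla f(\x)\|_2^2\le\sigma^2$ for all $\x$.\end{ass}

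We take all these constants to be positive, and write $\bL=(L_i)$ and $\bsigma=(\sigma_i)$. To treat the two settings together, define
\begin{align*}
&\text{under Assumptions~\ref{a:sep} and~\ref{a:sepn}:}&& w_i=\frac{L_i}{2\|\bL\|_1}+\frac{\sigma_i}{2\|\bsigma\|_1},&&\bar L=2\|\bL\|_1,&&\bar\sigma=2\|\bsigma\|_1;\\
&\text{under Assumptions~\ref{a:l2} and~\ref{a:l2n}:}&& w_i=1/d,&&\bar L=dL,&&\bar\sigma=\sqrt d\,\sigma .
\end{align*}
The normalized samples and the normalized horizon are
\[
G_{t,i}=\frac{[\nabla f(\x_t;\xi_t)]_i}{\bar\sigma w_i},\qquad N=\frac{\bar\sigma^2T}{\bar L\Delta_f}.
\]
In the upper bounds we assume $N\ge2^{21}$. This can always be arranged by enlarging the noise bounds, which adds the usual term $C\sqrt{\bar L\Delta_f/T}$ to the $l_1$ guarantees. We have not optimized the constants.

\subsection{The Convergence Guarantees}
For a finite set $\mathcal G\subset\R$ and $z$ in its convex hull, let $\Rd_{\mathcal G}(z)$ round $z$ at random to one of its two neighbors in $\mathcal G$, so that the mean is $z$. Let $\clip_R(z)=\max\{-R,\min\{z,R\}\}$. Our buffer takes values in
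\[
\mathcal G_R=\{\pm1,\pm2,\pm4,\dots,\pm R\},
\]
where $R$ is a power of two. Algorithm~\ref{alg:one} never adds a sample to the buffer. It either keeps the buffer or overwrites it, and a larger value is kept for longer. On average over its own coins, it obeys
\[
\E[v_{t,i}]=(1-\beta_{t,i})\,v_{t-1,i}+\beta_{t,i}\clip_R(G_{t,i}),\qquad\beta_{t,i}=1/|v_{t-1,i}| .
\]
This is the recursion~\eqref{eq:ema}, with a momentum parameter that the buffer sets for itself.

\begin{algorithm}[t]
\caption{Few-bit Signum}\label{alg:one}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T$, $\x_1$, step size $\eta$, range $R$. Set $\v_0=(1,\dots,1)$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Draw one stochastic gradient at $\x_t$ and normalize it to $G_t$
\STATE For each $i$: with probability $1/|v_{t-1,i}|$ set $v_{t,i}=\Rd_{\mathcal G_R}(\clip_R(G_{t,i}))$; otherwise set $v_{t,i}=v_{t-1,i}$
\STATE $\x_{t+1}=\x_t-\eta\sign(\v_t)$
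\ENDFOR
\STATE Return $\x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sep}
Under Assumptions~\ref{a:gap}, \ref{a:sep} and~\ref{a:sepn}, let $\eta=\sqrt{\Delta_f/(\bar LT)}$ and let $R$ be the power of two in $[\sqrt N,2\sqrt N)$. Then each buffer entry of Algorithm~\ref{alg:one} takes at most $\log_2N+4$ values, and
\[
\E\|\nabla f(\x_\tau)\|_1\le C\left(\frac{\Delta_f\|\bL\|_1\|\bsigma\|_1^2}{T}\right)^{1/4}.
\]
\end{theorem}
\noindent\textbf{Remark:} The right-hand side is the leading term in the bound of \citet{jiang} after optimizing their $\eta$ and $\beta$. The buffer needs $\log_2\log T+\O(1)$ bits; six bits suffice whenever $N\le2^{60}$.

\begin{theorem}\label{thm:l2}
Under Assumptions~\ref{a:gap}, \ref{a:l2} and~\ref{a:l2n}, suppose that $N\ge d^2$. With the same formulas for $\eta$ and $R$, Algorithm~\ref{alg:one} satisfies
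\[
\E\|\nabla f(\x_\tau)\|_1\le C\,d^{1/2}\left(\frac{\Delta_fL\sigma^2}{T}\right)^{1/4}.
\]
\end{theorem}
\noindent\textbf{Remark:} The condition $N\ge d^2$ says that this bound is at most $C\sigma$. Theorem~\ref{thm:free} relaxes it to $N\ge\log^2d$.

\medskip\noindent\textbf{Remark:} Unlike Signum, the method in Theorem~\ref{thm:sep} uses read-only scales $\bar\sigma w_i$. They matter only for the constant. If all coordinates use one arbitrary fixed scale, $\eta=\Theta(T^{-1/2})$ and $R=\Theta(T^{1/2})$, then the rate is still $\O(T^{-1/4})$ in both settings, with a problem-dependent constant (Appendix~\ref{app:one}).

\medskip\noindent\textbf{Source of the Improvement:} The analysis of Signum bounds $\|\v_t-\nabla f(\x_t)\|_1$, so it needs a buffer that is an accurate gradient estimate. Our buffer holds a single rounded sample and is never accurate. What we use is that a value $v$ is held for $|v|$ steps on average, so it moves the iterate by $-\eta v$ on average. Consequently $\x_t-\eta\v_t$ follows SGD with coordinate weights $1/|v_{t-1,i}|$. A second-moment identity shows that $|v_{t,i}|$ is $\O(1)$ on average, and the Cauchy--Schwarz inequality then removes the weights.

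\subsection{Sharpness of the Memory Requirement}
\begin{definition}\label{def:bit}
A \emph{$b$-bit sign method} draws one stochastic gradient per step and updates by~\eqref{eq:sign}. Its randomness is a seed $\omega$ that is independent of the samples. The step sizes $\eta_t\ge0$ and the output index $\tau$ are determined by $\omega$. Each coordinate has a register with at most $2^b$ values. The sign $s_{t,i}$ and the new content of register $i$ are functions of its old content, $[\nabla f(\x_t;\xi_t)]_i$, $t$, $i$ and $\omega$.
\end{definition}
We prove the lower bound for a much larger class.
\begin{definition}
A \emph{$K$-ary algorithm} makes $T$ oracle calls. At each call it applies to every coordinate of the stochastic gradient a function with at most $K$ values, and records the results. The query point, these $d$ functions and the final output $\hat\x$ may depend in any measurable way on the seed and on the results of all earlier calls. The value $K=\infty$ means that there is no restriction.
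\end{definition}
A $b$-bit sign method is a $2^{b+1}$-ary algorithm, since it suffices to record the sign and the new register content.

\begin{theorem}\label{thm:lower}
Fix $L_0,\sigma_0,\Delta_f>0$. For all sufficiently large $T$ and all $2\le K\le\infty$, there is a dimension $d=\O(T\log^2T)$ with the following property. For every $K$-ary algorithm there is a problem that satisfies Assumptions~\ref{a:gap}--\ref{a:l2n} with $L_i=L=L_0/d$, $\sigma_i=\sigma_0/d$ and $\sigma=\sigma_0/\sqrt d$, and on which
\[
\E\|\nabla f(\hat\x)\|_1\ge c\left(1+\frac{\log T}{K}\right)^{1/4}\left(\frac{\Delta_fL_0\sigma_0^2}{T}\right)^{1/4}.
\]
\end{theorem}
\noindent\textbf{Remark:} Here $L_0\sigma_0^2=\|\bL\|_1\|\bsigma\|_1^2=d^2L\sigma^2$. So a $b$-bit sign method that meets the bound of Theorem~\ref{thm:sep} in every dimension must have $b\ge\log_2\log T-\O(1)$. The case $K=\infty$ shows that no algorithm avoids the factor $d^{1/2}$ in high dimension, as \citet{jiang} expected. That case is close to the bound of \citet{arjevani}; the new part is the dependence on $K$.

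\section{SignSGD with an Arbitrary Memory Budget}
We now match Theorem~\ref{thm:lower} for every $b$. The method uses the freedom in Definition~\ref{def:bit} to vary the step size, and its purpose is to identify the exact trade-off.

\subsection{The Proposed Method}
A short register cannot represent all the magnitudes that a sample may have. We therefore cut the magnitudes into $M$ layers and treat one random layer at a time. For an integer $k\ge1$, put $H=2^k$, $R=H^M$, $a_l=H^{l-1}$ and
\[
\phi_1=\clip_H,\qquad\phi_l=\clip_{H^l}-\clip_{H^{l-1}}\quad(2\le l\le M),\qquad\text{so that}\quad\sum_{l=1}^M\phi_l=\clip_R .
\]
The register takes values in a grid $\mathcal G_{k,q}$, where $q\ge1$ is a mantissa length. The grid consists of the integers $z$ with $|z|\le2^{2k+1}$ such that either $|z|\le k$, or $|z|=m2^j$ for integers $m<2^q$ and $j\ge0$. It has at most $2k+1+2^q(2k+2)$ elements.

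\begin{algorithm}[t]
\caption{Layered signSGD}\label{alg:two}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T$, $\x_1$, integers $k,M,q$, and $\gamma>0$
\FOR{each of $S=\lfloor T/(9k)\rfloor$ epochs}
\STATE Draw $l$ uniformly from $\{1,\dots,M\}$ and set $e_i=0$ for all $i$
\STATE \emph{Read:} for $k$ steps of size zero, set $e_i\leftarrow\Rd_{\mathcal G_{k,q}}(e_i+\phi_l(G_{t,i})/a_l)$
\STATE \emph{Write:} for $j=0,\dots,2k+1$, take two steps of size $2^{j-1}\gamma Ma_l/k$. Coordinate $i$ uses $\sign(e_i)$ twice if binary digit $j$ of $|e_i|$ is one, and uses $+1,-1$ otherwise
\ENDFOR
\STATE Return the first point $\x_\tau$ of a uniformly random epoch (or $\x_1$ if $S=0$)
\end{algorithmic}
\end{algorithm}

An epoch of Algorithm~\ref{alg:two} has $5k+4\le9k$ steps and moves coordinate $i$ by $-\gamma U_i$, where $U_i=Ma_le_i/k$. The read phase amounts to a batch of size $k$, which is a constant when $b$ is. Samples drawn in the write phase are discarded, but they count towards $T$.

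There is also a \emph{memoryless version}, with $k=1$ and two steps per epoch. Draw $l$ as before, together with a uniform sign $\varsigma$ shared by all coordinates. Both steps have size $2\gamma Ma_l$. In the first step, coordinate $i$ computes $e_i=\Rd_{\{-2,0,2\}}(\phi_l(G_{t,i})/a_l)$ and uses the sign $\varsigma$ if $\varsigma e_i>0$, and $-\varsigma$ otherwise. In the second step, every coordinate uses $\varsigma$. No coordinate stores anything, and the total move is $-\gamma U_i$ with $U_i=2Ma_le_i\ind(\varsigma e_i>0)$.

\subsection{The Convergence Guarantees}
The parameters for the next two theorems are given in Appendix~\ref{app:two}.
\begin{theorem}\label{thm:trade}
Under Assumptions~\ref{a:gap}, \ref{a:sep} and~\ref{a:sepn}, for every integer $b\ge0$, Algorithm~\ref{alg:two} or its memoryless version is a $b$-bit sign method with
\[
\E\|\nabla f(\x_\tau)\|_1\le C\left(1+\frac{\log N}{2^b}\right)^{1/4}\left(\frac{\Delta_f\|\bL\|_1\|\bsigma\|_1^2}{T}\right)^{1/4}.
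\]
\end{theorem}
\noindent\textbf{Remark:} For large $T$, this matches Theorem~\ref{thm:lower} up to a universal constant, uniformly in $b$. For $b=0$, it gives the rate $\O((\log T/T)^{1/4})$ without momentum, large batches, symmetric noise or bounded gradients.

\begin{theorem}\label{thm:free}
Under Assumptions~\ref{a:gap}, \ref{a:l2} and~\ref{a:l2n}, suppose that $N\ge\log^2d$. With $\frac32\log_2\log(dN)+\O(1)$ bits per coordinate, Algorithm~\ref{alg:two} satisfies
\[
\E\|\nabla f(\x_\tau)\|_2\le C\left(\frac{\Delta_fL\sigma^2}{T}\right)^{1/4}.
\]
The memoryless version satisfies the same bound with an extra factor $(\log(dN))^{1/4}$.
\end{theorem}
\noindent\textbf{Remark:} Since $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$, the first bound implies the $l_1$ rate of \citet{jiang}, whereas their $l_1$ rate yields only $\O(d^{1/2}T^{-1/4})$ in the $l_2$-norm. Theorems~\ref{thm:trade} and~\ref{thm:free} use only the upper quadratic bound on $f$, so the negative curvature may be unbounded.

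\medskip\noindent\textbf{Core of the analysis.} One epoch is an SGD step whose direction has the mean of a clipped sample. Choosing one layer out of $M$ multiplies the variance by $M$, and the register covers $k\approx2^b$ binary orders of magnitude, so $M\approx2^{-b}\log N$. The point to check is that $k$ successive roundings onto only $\O(k)$ values still divide the variance by $k$. They do, because the running sum rarely leaves the finely spaced part of the grid.

\section{Conclusion}
The $\O(T^{-1/4})$ guarantee for sign-based momentum needs $\log_2\log T$ bits per coordinate, up to an additive constant. With $b$ bits, the optimal loss in the separable setting is $\Theta((1+2^{-b}\log T)^{1/4})$. Our results are theoretical, and we report no experiments. The lower bound uses a dimension that grows with $T$, and its logarithmic factor concerns methods that encode each coordinate separately. Under $l_2$-smoothness in high dimension, our upper and lower bounds on the number of bits differ by a factor of $3/2$.

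\appendix
\section{Preliminaries for the Upper Bounds}
Products and functions of vectors are taken entrywise. Write $\av{\z}=\sum_iw_iz_i$ and $\|\z\|^2=\av{\z^2}$, and note that $\sum_iw_i=1$. Put
\[
F=f/\bar\sigma,\qquad\ell=\bar L/\bar\sigma,\qquad\delta=\Delta_f/\bar\sigma,\qquad g_i(\x)=\frac{[\nabla f(\x)]_i}{\bar\sigma w_i}.
\]
Then $\g$ is the gradient of $F$ for the weighted inner product, $\|\nabla f\|_1=\bar\sigma\av{|\g|}$ and $\ell\delta=T/N$. In both settings,
\begin{align}\label{eq:smooth}
\big|F(\y)-F(\x)-\av{\g(\x)(\y-\x)}\big|\le\frac\ell2\|\y-\x\|^2 .
\end{align}
In an inner-product norm, this two-sided bound is equivalent to $\g$ being $\ell$-Lipschitz.

Let $\rho_i(\x)^2$ be the variance of coordinate $i$ of a normalized sample at $\x$, and let $\rho_*=\sup_{\x,i}\rho_i(\x)$. In both settings $\av{\rho^2}\le1$, and hence $\av{\rho^4}\le\rho_*^2$. Moreover $\rho_*\le1$ under Assumption~\ref{a:sepn}, and $\rho_*\le\sqrt d$ under Assumption~\ref{a:l2n}.

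\begin{lemma}\label{lem:clip}
Let the real random variable $G$ have mean $g$ and variance $\rho^2$. Put $\mu=\E\clip_R(G)$, $\bar g=\clip_R(g)$ and $h(g)=g\bar g=\min\{g^2,R|g|\}$. Then
\begin{align}\label{eq:clip}
|\mu-\bar g|\le\frac{|\bar g|}2+\frac{\rho^2}R,\qquad\mu^2\le5h(g)+\frac{2\rho^4}{R^2},\qquad\E\clip_R(G)^2\le2h(g)+2\rho^2 .
\end{align}
If $\rho\le R/2$, then also $g\mu\ge h(g)/4-\rho^4/R^2$.
\end{lemma}
\begin{proof}
We use $(u-a)_+\le u^2/(4a)$ for $a>0$. If $|g|\le R/2$, then $|\mu-g|\le\E(|G-g|-R/2)_+\le\rho^2/(2R)$. If $|g|>R/2$, then, since clipping is $1$-Lipschitz, $|\mu-\bar g|\le\rho\le R/4+\rho^2/R\le|\bar g|/2+\rho^2/R$. This is the first inequality. The second follows because $\bar g^2\le h(g)$, and the third follows from $|\clip_R(G)|\le|\bar g|+|G-g|$.

The first inequality also gives $g\mu\ge h(g)/2-|g|\rho^2/R$. If $|g|\le R$, then $|g|\rho^2/R\le h(g)/4+\rho^4/R^2$. If $|g|>R$ and $\rho\le R/2$, then $|g|\rho^2/R\le h(g)/4$.
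\end{proof}

\section{Proof of Theorems~\ref{thm:sep} and~\ref{thm:l2}}\label{app:one}
To cover the untuned method as well, we assume only that $\av{\rho^2}\le\nu$ and $\rho_*\le R/2$. In the two theorems $\nu=1$, and $\rho_*\le N^{1/4}\le R/2$.

Let $\E_t$ denote the expectation given everything before step $t$. Write $\g_t=\g(\x_t)$, $\s_t=\sign(\v_t)$ and $\beta_t=1/|\v_{t-1}|$. Let $Q_t=\Rd_{\mathcal G_R}(\clip_R(G_t))$, which we regard as computed in every coordinate, independently of the coins that decide whether to overwrite. Put $\mu_t=\E_tQ_t$ and
\[
A_t=\av{\beta_th(\g_t)},\qquad A=\frac1T\sum_{t=1}^T\E A_t,\qquad P=\frac1T\sum_{t=1}^T\E\av{\beta_tQ_t^2}.
\]

\paragraph{The size of the buffer.}
A number $z$ with $|z|\le1$ is rounded to $\pm1$. A number with $1\le|z|\le R$ is rounded to one of the same sign and of size at most $2|z|$, so the second moment of the result is at most $2z^2$. By Lemma~\ref{lem:clip}, $\E_tQ_t^2\le1+4\rho^2+4h(\g_t)$ entrywise. Since $\beta_t\le1$,
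\begin{align}\label{eq:P}
P\le1+4\nu+4A .
\end{align}
The overwriting rule gives the identity $\E_t\v_t^2=\v_{t-1}^2-|\v_{t-1}|+\beta_t\E_tQ_t^2$. Summing it and using $\v_T^2\ge\v_0^2$, we get
\begin{align}\label{eq:buffer}
\frac1T\sum_{t=1}^T\E\av{|\v_{t-1}|}\le P .
\end{align}

\paragraph{The virtual iterate.}
For $t\ge0$, define $\y_t=\x_{t+1}-\eta(\v_t-\s_t)$. Then $\y_0=\x_1$, and $\y_t=\x_t-\eta\v_t$ for $t\ge1$. Hence
\[
\y_t=\y_{t-1}-\eta\r_t,\qquad\r_t=\v_t-\v_{t-1}+\s_{t-1}.
\]
Since $\beta_t\v_{t-1}=\s_{t-1}$, we have $\E_t\r_t=\beta_t\mu_t$. An entry of $\r_t$ is $\pm1$ if the buffer is kept, and has size at most $|Q_{t,i}|+|v_{t-1,i}|$ otherwise. Therefore
\[
\E_t\r_t^2\le1+2\beta_t\E_tQ_t^2+2\beta_t\v_{t-1}^2\le3|\v_{t-1}|+2\beta_t\E_tQ_t^2,
\]
and~\eqref{eq:buffer} gives $\frac1T\sum_t\E\|\r_t\|^2\le5P$. We also have
\[
\|\g(\y_{t-1})-\g_t\|^2\le\ell^2\eta^2\av{\v_{t-1}^2}\le\ell^2\eta^2R\av{|\v_{t-1}|}.
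\]

\paragraph{Descent.}
By Young's inequality, $\beta_t^2\le\beta_t\le1$ and Lemma~\ref{lem:clip},
\begin{align*}
-\av{\g(\y_{t-1})\beta_t\mu_t}
&\le-\av{\beta_t\g_t\mu_t}+\frac1{40}\av{\beta_t\mu_t^2}+10\|\g(\y_{t-1})-\g_t\|^2\\
&\le-\frac{A_t}8+\frac{2\nu\rho_*^2}{R^2}+10\ell^2\eta^2R\av{|\v_{t-1}|}.
\end{align*}
By~\eqref{eq:smooth}, $\E_tF(\y_t)\le F(\y_{t-1})-\eta\av{\g(\y_{t-1})\beta_t\mu_t}+\frac{\ell\eta^2}2\E_t\|\r_t\|^2$. We sum over $t$, divide by $\eta T$, and use~\eqref{eq:P} and~\eqref{eq:buffer}:
\begin{align}\label{eq:master}
\frac A8\le\frac\delta{\eta T}+\frac{2\nu\rho_*^2}{R^2}+\left(10\ell^2\eta^2R+\frac52\ell\eta\right)(1+4\nu+4A).
\end{align}

\paragraph{Removing the weights.}
If $|g_{t,i}|\le R$, then $|g_{t,i}|=\sqrt{\beta_{t,i}h(g_{t,i})}\sqrt{|v_{t-1,i}|}$. If $|g_{t,i}|>R$, then $|g_{t,i}|\le\beta_{t,i}h(g_{t,i})$, because $\beta_{t,i}\ge1/R$. Apply the Cauchy--Schwarz inequality jointly over $t$, $i$ and the randomness. With~\eqref{eq:buffer}, this yields
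\begin{align}\label{eq:cs}
\E\av{|\g_\tau|}\le\sqrt{AP}+A .
\end{align}

In both theorems, $\ell\eta=\delta/(\eta T)=N^{-1/2}$, $\rho_*^2/R^2\le N^{-1/2}$ and $R\le2\sqrt N$. So~\eqref{eq:master} becomes $A/8\le N^{-1/2}(115.5+90A)$. Since $N\ge2^{21}$, we have $90N^{-1/2}\le1/16$. It follows that $A\le1848N^{-1/2}\le3/2$ and $P\le11$. By~\eqref{eq:cs},
\[
\E\|\nabla f(\x_\tau)\|_1\le C\bar\sigma N^{-1/4}=C\left(\frac{\Delta_f\bar L\bar\sigma^2}T\right)^{1/4}.
\]
Substituting $\bar L$ and $\bar\sigma$ proves both theorems.

For the untuned method, take $w_i=1/d$ and any fixed $\bar\sigma>0$. Then~\eqref{eq:smooth} holds with some finite $\ell$, and $\ell,\delta,\nu,\rho_*$ do not depend on $T$. With $\eta=\Theta(T^{-1/2})$ and $R=\Theta(T^{1/2})$, inequality~\eqref{eq:master} gives $A=\O(T^{-1/2})$ for large $T$, and~\eqref{eq:cs} gives the rate $\O(T^{-1/4})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
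The notation of this appendix is independent of the others. For a vector of any length, $\av{\z}$ is now the average of its entries, and $\|\z\|^2=\av{\z^2}$. Block gradients are taken for these normalized inner products, while $\nabla$ is the ordinary gradient on $\R^d$.

We hide $m$ sign vectors of length $d/2$, and force the algorithm to find a point correlated with each of them. This takes $\Omega(md)$ nats of information. We then bound the information in one quantized oracle call.

\subsection{A Noise Distribution That Is Hard to Quantize}
\begin{lemma}\label{lem:noise}
For every integer $J\ge1$ there are distributions $(P_\theta)_{\theta\in\R}$ on $\R$, with mean $\theta$ and variance at most $2$, such that for every function $q$ with at most $K$ values
\[
\KL(P_\theta\circ q^{-1}\,\|\,P_0\circ q^{-1})\le\theta^2\min\{1,6K/J\}+4^J\theta^4 .
\]
\end{lemma}
\begin{proof}
Let $\pi$ put mass $4^{-j}/(2J)$ on each of $\pm2^j$ for $1\le j\le J$, and the remaining mass on $0$. It is symmetric and has second moment $1$. Let $P_\theta$ be the law of $\zeta+Z$ for independent $\zeta$ and $Z$, chosen as follows. If $|\theta|\le2^{-J}$, then $\zeta$ has density $1+\theta\zeta$ with respect to $\pi$, and $Z\sim\mathcal N(0,1)$. Otherwise $\zeta\sim\pi$ and $Z\sim\mathcal N(\theta,1)$. The mean and variance are as claimed.

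If $|\theta|>2^{-J}$, data processing bounds the divergence by $\theta^2/2\le4^J\theta^4$. Suppose that $|\theta|\le2^{-J}$. We bound the divergence by the $\chi^2$-divergence, which is at most $\theta^2\E_\pi\zeta^2=\theta^2$ by data processing. For finite $K$, let $q_a(\zeta)=\P(q(\zeta+Z)=a\mid\zeta)$. The $\chi^2$-divergence equals
\[
\theta^2\sum_a\frac{(\E_\pi\zeta q_a)^2}{\E_\pi q_a}.
\]
Since $\pi(|\zeta|>t)\le4/(3Jt^2)$ and $0\le q_a\le1$,
\[
\E_\pi|\zeta|q_a\le\int_0^\infty\min\left\{\E_\pi q_a,\frac4{3Jt^2}\right\}dt=2\sqrt{\frac{4\E_\pi q_a}{3J}} .
\]
So each of the at most $K$ terms in the sum is at most $6/J$.
\end{proof}

\subsection{The Hard Function}
Fix integers $m,n\ge1$. By \citet{abi}, there is a matrix $W\in\{\pm1\}^{D\times mn}$ with $D=\O((mn)^2)$ such that the entries of a uniformly random row are $4$-wise independent uniform signs. Its columns are orthogonal, so $D\ge mn$. Give $\y=(\y_1,\dots,\y_m)\in(\R^n)^m$ the squared norm $\|\y\|_\oplus^2=\sum_j\|\y_j\|^2$, and let $\mathcal W\y=W\y/\sqrt n$. Then
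\begin{align}\label{eq:embed}
\|\mathcal W\y\|=\|\y\|_\oplus,\qquad\av{(\mathcal W\y)^4}\le3\|\y\|_\oplus^4,\qquad\av{|\mathcal W\y|}\ge\|\y\|_\oplus/\sqrt3 .
\end{align}
The first two relations follow by expanding the powers, and the third follows from them by H\"older's inequality. Let $d=2D$, write $\x=(\z,\x')\in\R^D\times\R^D$, and set $\y=\mathcal W^*\x'$, where $\mathcal W^*$ is the adjoint.

Fix three smooth non-decreasing functions on $\R$ that are bounded together with their first two derivatives:
\begin{itemize}
\item $\psi$ is odd, $|\psi|\le2$, $\psi'\le1$, and $\psi(t)=t$ on $[-1,1]$;
\item $\chi=0$ on $(-\infty,1/4]$, and $\chi=1$ on $[1/2,\infty)$;
\item $\varphi=0$ on $(-\infty,1/8]$, and $\varphi'\ge1+12\sup\chi'$ on $[1/4,1/2]$.
\end{itemize}
The hidden parameters are $\u_j\in\{\pm1\}^D$ and $\v_j\in\{\pm1\}^n$ for $1\le j\le m$. We write $U=(\u_j)$ and $V=(\v_j)$. Define
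\begin{gather*}
c_j=\av{\u_j\psi(\z)},\qquad a_j=\av{\v_j\psi(\y_j)},\qquad p_j=\chi(a_j),\qquad\vartheta_j=c_j+\chi(c_j)(a_j+2),\\
\Gamma=\mathcal M(p,\vartheta):=\sum_{j=1}^m\vartheta_j(1-p_j)\prod_{i<j}p_i,\\
B=\frac12\|\z\|^2+\sum_{j=1}^m\Big(\frac12\|\y_j\|^2-\varphi(a_j)\Big),\qquad F=B-\Gamma .
\end{gather*}
At the first index $j$ for which $a_j$ is small, the term $\Gamma$ pulls $\z$ towards $\u_j$. Only when $\z$ is correlated with $\u_j$ does it pull $\y_j$ towards $\v_j$.

\begin{lemma}\label{lem:hard}
There is a universal constant $C_0$ such that the following hold for all $U$ and $V$.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le C_0m$, and $\nabla F$ is $(C_0/d)$-Lipschitz in the $l_2$-norm.
\item[(b)] $\av{(d\,\nabla\Gamma)^4}\le C_0^4$ at every point.
\item[(c)] $\|\nabla F\|_1\ge1/80$ at every point where $\min_ja_j\le1/2$.
\item[(d)] $B$ does not depend on $U$. At a point where $a_j\le1/8$ and $c_j\le1/8$, the gradients $\nabla B$ and $\nabla\Gamma$ do not change if the function $a_j$ is replaced by the constant $0$.
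\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the derivatives of $\mathcal M$, which is linear in $\vartheta$ and affine in each $p_j$. Consider independent trials with success probabilities $p_j$. Then $\mathcal M$ is the expected value of $\vartheta$ at the first failure, taken as $0$ if there is none. Put $\Pi_j=\prod_{i<j}p_i$, and $\Pi_{jl}=\prod_{i<l,\,i\ne j}p_i$ for $j<l$. We have $\partial_l\mathcal M=\Pi_l(\mathcal M_{>l}-\vartheta_l)$, where $\partial_l=\partial/\partial p_l$ and $\mathcal M_{>l}$ is the same expression for the trials after $l$. Hence, for any vector $\vartheta$,
\begin{align}\label{eq:M}
|\mathcal M|\le\|\vartheta\|_\infty,\qquad|\partial_j\mathcal M|\le2\Pi_j\|\vartheta\|_\infty,\qquad|\partial_j\partial_l\mathcal M|\le2\Pi_{jl}\|\vartheta\|_\infty .
\end{align}
Summing the probabilities of the positions of the first failure, and of the first two failures, gives
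\begin{align}\label{eq:fail}
\sum_j\Pi_j(1-p_j)\le1,\qquad\sum_{j<l}\Pi_{jl}(1-p_j)(1-p_l)\le1 .
\end{align}

\emph{(a).} We have $|\vartheta_j|\le6$, $F(0)=0$ and $F\ge-m\sup\varphi-6$. For smoothness, move $(\z,\y)$ along a line with $\|\dot\z\|^2+\sum_jr_j^2\le1$, where $r_j=\|\dot\y_j\|$ and dots denote derivatives along the line. Then
\[
|\dot a_j|\le r_j,\qquad|\ddot a_j|\le Cr_j^2,\qquad|\dot c_j|\le1,\qquad|\ddot c_j|\le C .
\]
It follows that $|\ddot B|$, $\|\dot\vartheta\|_\infty$ and $\|\ddot\vartheta\|_\infty$ are at most $C$, and $|\ddot p_j|\le Cr_j^2$. The function $1-\chi$ is non-negative and has a bounded second derivative, so $(\chi')^2\le C(1-\chi)$. Thus $|\dot p_j|\le Cr_j\sqrt{1-p_j}$. By~\eqref{eq:fail} and the Cauchy--Schwarz inequality,
\[
\sum_j\Pi_j|\dot p_j|\le C,\qquad\sum_j\Pi_j|\ddot p_j|\le C,\qquad\sum_{j<l}\Pi_{jl}|\dot p_j\dot p_l|\le C .
\]
Now
\begin{align*}
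\dot\Gamma&=\mathcal M(p,\dot\vartheta)+\sum_j\partial_j\mathcal M(p,\vartheta)\dot p_j,\\
\ddot\Gamma&=\mathcal M(p,\ddot\vartheta)+\sum_j\big(2\partial_j\mathcal M(p,\dot\vartheta)\dot p_j+\partial_j\mathcal M(p,\vartheta)\ddot p_j\big)+2\sum_{j<l}\partial_j\partial_l\mathcal M(p,\vartheta)\dot p_j\dot p_l,
\end{align*}
so~\eqref{eq:M} gives $|\dot\Gamma|,|\ddot\Gamma|\le C$. Any direction $\dot\x\in\R^d$ has $\|\dot\z\|^2+\|\dot\y\|_\oplus^2\le\|\dot\x\|_2^2/D$. Therefore the Hessian of $F$ has operator norm at most $C/D$.

\emph{(b).} The block gradient of $\Gamma$ in $\z$ is $\sum_j\Pi_j(1-p_j)\frac{\partial\vartheta_j}{\partial c_j}\u_j\psi'(\z)$, whose entries are bounded by~\eqref{eq:fail}. Its gradient in $\y$ has bounded norm, because $|\dot\Gamma|\le C$. The block gradient in $\x'$ is the image of this vector under $\mathcal W$, so~\eqref{eq:embed} bounds its fourth moment. Finally, $d\,\nabla\Gamma$ is twice the concatenation of the block gradients in $\z$ and $\x'$.

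\emph{(c).} We claim that for any sign vector $\u$ and any vector $\z$ of the same length,
\begin{align}\label{eq:gadget}
\av{\u\psi(\z)}\le\tfrac12\ \text{ and }\ \lambda\ge1\quad\Longrightarrow\quad\av{|\z-\lambda\u\psi'(\z)|}\ge\tfrac1{44}.
\end{align}
Put $t_i=u_iz_i$, and let $\kappa$ be the fraction of indices with $t_i\le3/4$. Then $\frac12\ge\frac34(1-\kappa)-2\kappa$, so $\kappa\ge1/11$. For each such index, $t_i-\lambda\psi'(t_i)\le-1/4$. This proves~\eqref{eq:gadget}.

The block gradient of $F$ in $\y_j$ is $\y_j-\lambda_j\v_j\psi'(\y_j)$, where
\[
\lambda_j=\varphi'(a_j)+\chi'(a_j)\partial_j\mathcal M+\Pi_j(1-p_j)\chi(c_j).
\]
If some $a_j$ lies in $[1/4,1/2]$, then $\lambda_j\ge\varphi'(a_j)-12\chi'(a_j)\ge1$, and~\eqref{eq:gadget} applies to $\y_j$. Otherwise every $p_i$ is locally constant and equal to $0$ or $1$. Let $j$ be the first index with $a_j<1/4$, so that $\Gamma=\vartheta_j$ near the point. If $c_j\le1/2$, then~\eqref{eq:gadget} applies to $\z$ with $\lambda=1+\chi'(c_j)(a_j+2)\ge1$. If $c_j>1/2$, then $\lambda_j\ge\chi(c_j)=1$, and~\eqref{eq:gadget} applies to $\y_j$. The norm $\|\nabla F\|_1$ is the sum of the mean absolute entries of the block gradients in $\z$ and $\x'$. By~\eqref{eq:embed}, it is at least $1/(44\sqrt3)\ge1/80$ in every case.

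\emph{(d).} The function $a_j$ enters only through $\varphi(a_j)$, $\chi(a_j)$ and $\chi(c_j)(a_j+2)$. At such a point these three terms vanish together with their gradients, both before and after the replacement.
\end{proof}

\subsection{The Information Argument}
Let $N=\sigma_0^2T/(L_0\Delta_f)$ and $\Lambda=1+(\log T)/K$, and set
\begin{gather*}
\varepsilon=\frac1{40}\Big(\frac\Lambda N\Big)^{1/4},\qquad\alpha=\frac{\sigma_0\varepsilon}{2C_0},\qquad r=\frac{C_0\alpha}{L_0},\\
m=\Big\lfloor\frac{4T}{N\varepsilon^2}\Big\rfloor,\qquad n=\lceil10^4\log(4T+4)\rceil,\qquad J=\Big\lfloor\frac12\log_2\frac1\varepsilon\Big\rfloor .
\end{gather*}
For large $T$, uniformly in $K$, we have $m\ge2T/(N\varepsilon^2)\ge1$ and $J\ge\frac1{10}\log T$. The latter gives $\min\{1,K/J\}\le20/\Lambda$. Also $m=\O(\sqrt T)$, so $d=\O(T\log^2T)$.

Take the initial point $0$ and the objective $f(\x)=\alpha rF(\x/r)$. By Lemma~\ref{lem:hard}(a), its gap is at most $\alpha rC_0m\le\Delta_f$, and its gradient is $(L_0/d)$-Lipschitz. At the point $\x$, the oracle returns
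\[
\alpha\nabla B(\x/r)+\frac{\sigma_0}{2d}(X_1,\dots,X_d),\qquad X_i\sim P_{\theta_i}\text{ independently},\qquad\theta=-\frac{2\alpha d}{\sigma_0}\nabla\Gamma(\x/r).
\]
It is unbiased, and each coordinate has variance at most $\sigma_0^2/d^2$. So all five assumptions hold. By Lemma~\ref{lem:hard}(b), $\av{\theta^4}\le\varepsilon^4$ and hence $\av{\theta^2}\le\varepsilon^2$.

Draw $U$ and $V$ uniformly and independently. Let $\omega$ be the seed of the algorithm, and let $Y=(Y_1,\dots,Y_T)$ be the recorded results. The $T$ queries and the output, divided by $r$, are called the \emph{visited points}.

\paragraph{Information available.}
Condition on $(V,\omega,Y_1,\dots,Y_{t-1})$. This fixes the query, the value of $\nabla B$ and the $d$ quantizers. So coordinate $i$ of $Y_t$ is a fixed function of $X_i$ with at most $K$ values. The conditional mutual information between $U$ and $Y_t$ is at most the expected divergence from any law that does not depend on $U$. We use the law obtained with $\theta=0$. By independence of the coordinates and Lemma~\ref{lem:noise}, this divergence is at most
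\[
d\big(\varepsilon^2\min\{1,6K/J\}+4^J\varepsilon^4\big)\le7d\varepsilon^2\min\{1,K/J\},
\]
where we used $4^J\varepsilon^2\le4^{-J}\le1/J$. The chain rule now gives
\begin{align}\label{eq:infoup}
I(U;V,\omega,Y)\le280\,TD\varepsilon^2/\Lambda .
\end{align}

\paragraph{Information needed.}
Suppose that $\E\|\nabla f(\hat\x)\|_1\le\alpha/160$, where the expectation includes $U$ and $V$. By Lemma~\ref{lem:hard}(c) and Markov's inequality, with probability at least $1/2$ the last visited point has $a_j>1/2$ for all $j$.

Fix $j$, and let $\mathcal E_j$ be the event that some visited point has $c_j>1/8$. Run the algorithm a second time, with the same seed and the same oracle randomness, but with $a_j$ replaced by $0$ in the definition of the oracle. The second run is independent of $\v_j$. Since $|\psi|\le2$, Hoeffding's inequality shows that it visits a point with $a_j>1/8$ with probability at most $(T+1)e^{-n/512}\le1/4$. Outside $\mathcal E_j$, Lemma~\ref{lem:hard}(d) shows that the two runs agree up to and including the first visited point with $a_j>1/8$. Therefore $\P(\mathcal E_j)\ge1/2-1/4=1/4$.

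The visited points are functions of $(\omega,Y)$. If $\u_j$ were independent of them, Hoeffding's inequality would bound the probability of $\mathcal E_j$ by $(T+1)e^{-D/512}\le e^{-D/1024}$, since $D\ge n$. Data processing applied to the indicator of $\mathcal E_j$ thus gives
\[
I(\u_j;V,\omega,Y)\ge\frac14\cdot\frac D{1024}-\log2\ge\frac D{8192}.
\]
The vectors $\u_j$ are independent, so
\[
I(U;V,\omega,Y)\ge\frac{mD}{8192}\ge\frac{TD}{4096N\varepsilon^2}.
\]
Together with~\eqref{eq:infoup}, this gives $\varepsilon^4\ge\Lambda/(4096\cdot280\,N)$. That contradicts the choice of $\varepsilon$, because $40^4>4096\cdot280$. Hence some $U$ and $V$ give
\[
\E\|\nabla f(\hat\x)\|_1>\alpha/160=c\,\sigma_0(\Lambda/N)^{1/4},
\]
which is the claimed bound. \qed

\section{Proof of Theorems~\ref{thm:trade} and~\ref{thm:free}}\label{app:two}
We return to the notation of Appendix~A. Let $J=\lceil\log_2N\rceil$ for Theorem~\ref{thm:trade}, and $J=\lceil\log_2(dN)\rceil$ for Theorem~\ref{thm:free}. We use three configurations.
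\begin{enumerate}
\item[(i)] For Theorem~\ref{thm:trade} with $b\ge4$: $k=\min\{J,2^{b-4}\}$, $M=\lceil J/k\rceil$ and $q=1$. The grid has at most $6k+5\le2^b$ points.
\item[(ii)] For the first claim of Theorem~\ref{thm:free}: $k=J$, $M=1$ and $q=\lceil\frac12\log_2k\rceil$. The grid has $\O(J^{3/2})$ points.
\item[(iii)] For Theorem~\ref{thm:trade} with $b\le3$, and for the second claim of Theorem~\ref{thm:free}: the memoryless version, with $k=1$ and $M=J$.
\end{enumerate}
In every case $J\le kM\le2J$. Thus $R\ge N\max\{1,\rho_*^2\}$, and in particular $\rho_*\le R/2$ and $\av{\rho^4}/R^2\le1/N$. Moreover $J\le C\sqrt N$.

The register never overflows. Each increment has size at most $H$, and rounding $z$ gives a number of size at most $\max\{1,2|z|\}$. By induction, the register has size at most $(2^{j+1}-2)H\le2^{2k+1}$ after $j\le k$ reads.

\begin{lemma}\label{lem:epoch}
Condition on the past at the start of an epoch, and fix a coordinate. Let $G$ be its normalized sample, with mean $g$ and variance $\rho^2$. In each configuration,
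\[
\E U=\mu=\E\clip_R(G),\qquad\E U^2\le CM\left(h(g)+\frac{1+\rho^2}k\right).
\]
\end{lemma}
\begin{proof}
The mean is correct because rounding is unbiased and $\sum_l\phi_l=\clip_R$. All the numbers $\phi_l(z)$ have the sign of $z$, and for $l\ge2$ we have $\phi_l(z)\ne0$ only if $|\clip_R(z)|>a_l$. With Lemma~\ref{lem:clip}, this gives
\begin{align}\label{eq:layers}
\sum_l\E\big[a_l|\phi_l(G)|+\phi_l(G)^2\big]\le1+2\E\clip_R(G)^2\le1+4h(g)+4\rho^2 .
\end{align}
In configuration (iii), $\E U^2=4M\sum_la_l\E|\phi_l(G)|$, and the claim follows.

For (i) and (ii), fix $l$. Let $Z=\phi_l(G)/a_l$ and $\bar Z=\E Z$. Consider one read, which takes the register from $e$ to $e^+=\Rd(e+Z)$. Let $\lambda$ be the distance between the two grid points around $e+Z$, and let $V$ be the variance of the rounding. Then $V\le\lambda^2/4$. Also $V\le\lambda|Z|$, because $e$ is a grid point. The grid has $\lambda\le1$ if $|e+Z|\le k$, and $\lambda\le\max\{1,2^{1-q}|e+Z|\}$ in general.

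In (i), we distinguish the cases $|Z|\ge|e|$ and $|Z|<|e|$, and obtain
\[
V\le|Z|+2Z^2+2|e||Z|\,\ind(|e|>k/2).
\]
Here $Z$ is a $1$-Lipschitz function of $G$ and $\rho\le1$, so $\E|Z|\le|\bar Z|+1$. The last term therefore has conditional mean at most $2|e||\bar Z|+4e^2/k$. In (ii) we have $4^q\ge k$, so
\[
V\le|Z|+(e+Z)^2/k\le|Z|+2Z^2+2e^2/k .
\]
In both cases, $4|e||\bar Z|\le2e^2/k+2k\bar Z^2$ gives
\[
\E[(e^+)^2\mid e]=\E[(e+Z)^2+V\mid e]\le(1+6/k)e^2+\E|Z|+3\E Z^2+2k\bar Z^2 .
\]
After $k$ reads starting from zero, $\E e^2\le Ck(\E|Z|+\E Z^2+k\bar Z^2)$. We multiply by $(Ma_l/k)^2$, average over $l$ and use~\eqref{eq:layers}:
\[
\E U^2\le CM\left(\frac{1+h(g)+\rho^2}k+\sum_l(\E\phi_l(G))^2\right).
\]

It remains to bound the last sum. In (ii) it equals $\mu^2\le5h(g)+2\rho^2/k$, by~\eqref{eq:clip} and $\rho^2\le R=2^k$. In (i), assume by symmetry that $g\ge0$. The first inequality of~\eqref{eq:clip}, applied at level $H$, gives $\E\phi_1(G)\ge-1/H$. The negative parts of the other $\E\phi_l(G)$ sum to at most $\E(-G-H)_+\le1/(4H)$. Hence $\sum_l|\E\phi_l(G)|\le|\mu|+3/H$, and
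\[
\sum_l(\E\phi_l(G))^2\le2\mu^2+18/H^2\le10h(g)+22/k .\qedhere
\]
\end{proof}

By the lemma and $\av{\rho^2}\le1$, there is a universal $C_1$ with $\E\|U\|^2\le C_1M(\av{h(\g)}+1/k)$. Suppose that $S\ge1$, so that $S\ge T/(18k)$, and set
\[
\gamma=\min\left\{\frac1{4C_1\ell M},\ \sqrt{\frac{\delta k}{\ell MS}}\right\}.
\]
For an epoch that starts at $\x$, the upper half of~\eqref{eq:smooth} and Lemma~\ref{lem:clip} give
\[
\E F(\x-\gamma U)\le F(\x)-\frac\gamma8\av{h(\g(\x))}+\frac\gamma N+\frac{C_1\ell\gamma^2M}{2k}.
\]
We sum over the epochs and use $\ell\delta=T/N$ and $kM\le2J\le C\sqrt N$:
\begin{align}\label{eq:final}
\bar h:=\E\av{h(\g(\x_\tau))}\le C\left(\frac{\ell\delta M}S+\sqrt{\frac{\ell\delta M}{kS}}+\frac1N\right)\le C\left(\frac{kM}N+\sqrt{\frac MN}\right)\le C\sqrt{\frac MN}.
\end{align}
If $S=0$, the upper half of~\eqref{eq:smooth} gives $\|\g(\x_1)\|^2\le2\ell\delta\le18k/N$, so the last bound in~\eqref{eq:final} still holds. In particular $\bar h\le C$.

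For Theorem~\ref{thm:trade}, we use $|g|\le\sqrt{h(g)}+h(g)/R$ and Jensen's inequality:
\[
\E\|\nabla f(\x_\tau)\|_1\le\bar\sigma\big(\sqrt{\bar h}+\bar h\big)\le C\bar\sigma(M/N)^{1/4}.
\]
In both (i) and (iii), $M\le C(1+2^{-b}\log N)$, which proves the theorem.

For Theorem~\ref{thm:free}, the weights are uniform, so $\|\nabla f\|_2=\sigma\|\g\|$ and $\|\z\|\le\sqrt d\,\av{|\z|}$ for every $\z$. Splitting the coordinates according to whether $|g_i|\le R$ gives $\|\g\|\le\sqrt{\av{h(\g)}}+\sqrt d\,\av{h(\g)}/R$. Since $R\ge d$,
\[
\E\|\nabla f(\x_\tau)\|_2\le\sigma\big(\sqrt{\bar h}+\bar h\big)\le CM^{1/4}\left(\frac{\Delta_fL\sigma^2}T\right)^{1/4}.
\]
Taking $M=1$ and $M=J$ gives the two claims. \qed

\end{document}
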